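# How Far Does Capacity Factorize? A Sharp Law for Compressed Weights and Activations in a Gaussian Linear Layer

Claude

*Autonomous unpublished manuscript*

## Abstract

Panferov et al. report that compression multiplies the parameter count in a scaling law by a *capacity*, that capacity is a function of the format's Gaussian mean-squared error (GMSE), and that the capacities of weights and activations multiply. We determine how accurate this product rule is for a linear layer with Gaussian weights and inputs and unlimited data. Odd scalar maps, such as symmetric quantizers or magnitude pruning, compress unit-variance channels, and all linear transforms and channel gains are learned.

We prove a lower bound on the loss at every width and match it asymptotically. If the dense loss decays as $N^{-\alpha}$ with $0<\alpha<1$, the optimal compressed loss follows the same power law, with a capacity given in closed form. For two lossy formats, the joint capacity always exceeds the product of the individual ones. The ratio ranges over exactly the interval $(1,\kappa_\alpha)$, where $\kappa_\alpha=\big(\frac{1+\alpha}{1-\alpha}\big)^{1+1/\alpha}>e^2$. For $\alpha\ge1$, lossy formats have zero capacity. For $0<\alpha<1$ and sufficiently coarse activations, the product rule also fails when one-bit weights are trained without restriction.

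## 1 Introduction

Scaling laws for compressed models summarize a representation $R$ by one number [1, 2, 3]. In the formulation of Panferov et al. [1],

$$
\mathrm{Loss}(N,D)\approx A\,(N\rho(R))^{-\alpha}+BD^{-\beta}+E,\tag{1}
$$

where $N$ counts parameters, $D$ counts data, and $\rho(R)$ is the capacity. Their experiments indicate that $\rho(R)$ is determined by $\mathrm{GMSE}(R)$. They also indicate that capacity factorizes:

$$
\rho_{wa}\approx\rho_w\,\rho_a .\tag{2}
$$

Here the subscripts say whether weights, activations or both are compressed.

Rule (2) is useful because it replaces a grid of training runs by one row and one column. In [1] it is accurate except under extreme compression, and the exception is attributed to the optimizer. We ask whether a perfect optimizer would make (2) exact, and how wrong it can otherwise be.

**Contributions.** We answer two questions for a Gaussian linear layer with unlimited data. The formats are odd scalar maps applied to unit-variance channels. The linear maps that produce those channels are arbitrary, so they may be non-orthogonal, low-rank or redundant. Write $m_w,m_a$ for the two GMSEs, and define the joint error $m$ by

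$$
1-m=(1-m_w)(1-m_a).\tag{3}
$$

**Q1: What is the best achievable capacity?** Theorem 1 bounds the loss from below, for every width and spectrum, in terms of $m$ alone. Theorem 2 shows that the bound is asymptotically attained for power-law spectra with $0<\alpha<1$. The capacity is then $\Psi_\alpha(m)$, where

$$
\Psi_\alpha(m)=
\begin{cases}
\Big(1+\dfrac{4\alpha m}{(1-\alpha)^2}\Big)^{-1/\alpha}, & 0\le m\le\frac{1-\alpha}{2},\\[3mm]
\dfrac{1-m}{\kappa_\alpha\, m}, & \frac{1-\alpha}{2}\le m<1,
\end{cases}
\qquad
\kappa_\alpha=\Big(\frac{1+\alpha}{1-\alpha}\Big)^{1+1/\alpha}.\tag{4}
$$

For $\alpha\ge1$ and $m>0$, no positive capacity exists.

**Q2: How far can factorization fail?** By (3), the quantity that multiplies is $1-\mathrm{GMSE}$, and capacity is a nonlinear function of it. For $0<\alpha<1$ and two lossy formats, Theorem 3 gives

$$
1<\frac{\rho_{wa}}{\rho_w\rho_a}<\kappa_\alpha ,
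$$

and neither bound can be improved. Theorem 4 shows that, with coarse enough activations, the failure persists when binary or sparse ternary weights are trained freely.

**Practical Implications.** For fine formats the ratio is $1+O(m_wm_a)$, so the product rule is accurate there. At $\alpha=0.3$, the model's joint capacity exceeds the product by $0.4\%$ at four bits, by $28\%$ at two bits, and by a factor of $3.2$ at one bit. These gaps occur at the global optimum.

## 2 Preliminaries

**The Layer.** Let $w=(w_k)_{k\ge1}$ and $x=(x_k)_{k\ge1}$ be independent sequences of independent standard Gaussians. For $a\in\ell^2$, write $\langle a,w\rangle=\sum_k a_kw_k$. We think of $w$ as a whitened row of a teacher weight matrix and of $x$ as a whitened input. Averaging over $w$ represents a layer with many output rows.

Suppose rows and inputs have covariances $\Sigma_w$ and $\Sigma_x$. After a change of bases, their inner product is $\sum_k s_kw_kx_k$, where the $s_k$ are the singular values of $\Sigma_w^{1/2}\Sigma_x^{1/2}$.

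**Compressed Representations.** A format is a map $R:\mathbb R\to\mathbb R$. For $g\sim\mathcal N(0,1)$, its error at the best output scale is

$$
\mathrm{GMSE}(R)=\min_\lambda\mathbb E\,(g-\lambda R(g))^2=1-\frac{(\mathbb E\,gR(g))^2}{\mathbb E\,R(g)^2}.
$$

We call $R$ *lossy* if this is positive. Let $\varphi$ be the Gaussian density and $p=\mathbb P(|g|>\theta)$. We use three examples.

| Format | $R(z)$ | $1-\mathrm{GMSE}(R)$ |
|---|---|---|
| One bit | $\operatorname{sign}z$ | $2/\pi$ |
| Pruning to density $p$ | $z\,\mathbf 1_{\lvert z\rvert>\theta}$ | $p+2\theta\varphi(\theta)$ |
| Both | $\operatorname{sign}(z)\,\mathbf 1_{\lvert z\rvert>\theta}$ | $4\varphi(\theta)^2/p$ |

As $\theta$ varies, pruning attains every GMSE in $[0,1)$.

**Notation.** We write $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms, and $e_k$ for the standard basis of $\ell^2$. Logarithms are natural.

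## 3 Theoretical Analysis

**Assumption 1 (Gaussian layer).** The target is $y=\sum_k s_kw_kx_k$, where $s_1\ge s_2\ge\dots\ge0$ is square-summable.

**Assumption 2 (Symmetric scalar formats).** The weight format $R_w$ and the activation format $R_a$ are odd and measurable. Each satisfies $\mathbb E R(g)^2<\infty$ and $\mathbb E\,gR(g)\ne0$.

**Assumption 3 (Learned transforms, normalized channels).** A student of width $N$ computes

$$
\hat y=\sum_{i=1}^N\gamma_i\,R_w(\langle a_i,w\rangle)\,R_a(\langle b_i,x\rangle),\tag{5}
$$

where the gains $\gamma_i\in\mathbb R$ and the unit vectors $a_i,b_i\in\ell^2$ are trainable.

The student thus stores $N$ compressed weights per output row and multiplies them with $N$ compressed activations. The unit norms mean that each format sees a standard Gaussian, as in the definition of GMSE.

Let $\mathrm{Loss}_N(R_w,R_a)$ be the infimum of $\mathbb E(y-\hat y)^2$ over all students. Without compression it equals $\sum_{k>N}s_k^2$.

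**Theorem 1 (Lower bound over all transforms).** *Under Assumptions 1–3, with $m$ as in (3) and $\eta=m/(1-m)$, every $N\ge1$ satisfies*

$$
\mathrm{Loss}_N(R_w,R_a)\ \ge\ B_N:=\min_{t\in\mathbb R_+^N}\Big\{\sum_{k\le N}(s_k-t_k)^2+\sum_{k>N}s_k^2+\frac{\eta}{N}\|t\|_1^2\Big\}.
$$

*If $s_1=\dots=s_N$, equality holds and $B_N=\sum_k s_k^2-(1-m)Ns_1^2$.*

**Discussion.** If compression added independent noise to each channel, the bound would follow from Cauchy–Schwarz. Actual rounding errors are correlated across channels, and the gains can have either sign. Training might therefore hope to cancel the errors. Theorem 1 says that it cannot beat the independent-noise bound.

Oddness is needed for this. With $R_w=R_a=\mathrm{ReLU}$, four channels reproduce $w_kx_k$ exactly.

For a flat spectrum, the last statement gives capacity $(1-m_w)(1-m_a)$, so rule (2) is exact. We next show that a power-law spectrum changes this.

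## 4 Findings

From now on, $s_k^2=k^{-1-\alpha}$ with $\alpha>0$. The dense loss is then $(1+o(1))\,\alpha^{-1}N^{-\alpha}$. Following (1), we define the capacity as

$$
\rho=\lim_{N\to\infty}N^{-1}(\alpha\,\mathrm{Loss}_N)^{-1/\alpha}.\tag{6}
$$

### 4.1 Finding 1: GMSE Determines Capacity

**Theorem 2 (Optimal scaling law).** *Fix $\alpha$, $R_w$ and $R_a$, and let Assumptions 1–3 hold.*

1. *If $0<\alpha<1$, then*
$$
\mathrm{Loss}_N(R_w,R_a)=(1+o(1))\,\alpha^{-1}\big(N\,\Psi_\alpha(m)\big)^{-\alpha}.
$$
2. *If $\alpha\ge1$ and $m>0$, then $\mathrm{Loss}_N(R_w,R_a)=N^{-1+o(1)}$ and $N^\alpha\,\mathrm{Loss}_N(R_w,R_a)\to\infty$. In particular, $\rho=0$.*

For $\alpha<1$, this confirms two claims of [1] within the model. Compression rescales the parameter count, and sparse and quantized formats share one curve in GMSE. The curve does depend on $\alpha$, so the value of the capacity is not a property of the format alone.

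The construction behind part 1 shrinks the singular values and spreads them evenly over the channels with a Hadamard matrix. For $\alpha<1/2$ this suffices. For larger $\alpha$, the rounding errors of the leading modes add coherently, and our bound on them is too large. We therefore give those modes $o(N)$ separate channels, arranged so that their nonlinear terms cancel to high order.

### 4.2 Finding 2: Capacity Is Strictly Supermultiplicative

By Theorem 2, for $0<\alpha<1$ we have $\rho_w=\Psi_\alpha(m_w)$, $\rho_a=\Psi_\alpha(m_a)$ and $\rho_{wa}=\Psi_\alpha(m)$.

**Theorem 3 (Sharp bounds on factorization).** *Let $0<\alpha<1$ and let Assumptions 1–3 hold. If both formats are lossy, then*

$$
1<\frac{\rho_{wa}}{\rho_w\rho_a}<\kappa_\alpha .
$$

*Every value in this interval is attained by pruning both tensors to a common density. As $m_w,m_a\to0$,*

$$
\log\frac{\rho_{wa}}{\rho_w\rho_a}=(1+o(1))\,\frac{4(1+\alpha)^2}{(1-\alpha)^4}\,m_wm_a .
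$$

Since $\log\kappa_\alpha=2(1+1/\alpha)\operatorname{artanh}\alpha>2$, the worst-case factor exceeds $e^2$ for every exponent in $(0,1)$. It diverges as $\alpha\to1$.

### 4.3 Finding 3: Training the Weights Does Not Restore Factorization

In (5), the latent weights are linear in the teacher's row. Quantization-aware training and error-compensating rounding are more flexible. To cover them, let $\mathcal U$ be a class of finitely valued functions of $w$ that contains every $R_w(\langle a,w\rangle)$ with $\|a\|=1$. Consider students

$$
\hat y=\sum_{i=1}^N\gamma_i\,u_i(w)\,R_a(\langle b_i,x\rangle),\qquad u_i\in\mathcal U .\tag{7}
$$

Let $\underline\rho_{wa}$ be the lower limit in (6) for these students. Let $\overline\rho_w$ be the upper limit when $R_a$ is the identity. The activation-only capacity is still $\rho_a=\Psi_\alpha(m_a)$, because the best unrestricted real weights are linear in $w$ (Appendix D).

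**Theorem 4 (Freely trained weights).** *Let $0<\alpha<1$ and let Assumptions 1–2 hold. Suppose that $u(w)$ has entropy at most $H$ for each $u\in\mathcal U$, and that $m_a\ge(1-\alpha)/2$. Then the students (7) satisfy*

$$
\frac{\underline\rho_{wa}}{\overline\rho_w\,\rho_a}\ \ge\ m_a\cdot\frac{1-m_w}{2H}\cdot(1+\alpha)^{1+1/\alpha}.
$$

The last factor exceeds $e$. This gives two counterexamples to (2).

- **Binary weights.** Let $\mathcal U$ contain all $\pm1$-valued functions. Then $H=\log2$, and the ratio exceeds $1.24\,m_a$. The product rule fails whenever $m_a>0.81$.
- **Sparse ternary weights.** Let $\mathcal U$ contain all $\{0,\pm1\}$-valued functions that are nonzero with probability at most $p$. As $p\to0$, both $1-m_w$ and $2H$ are asymptotic to $2p\log(1/p)$. The ratio therefore exceeds $e$ once $p$ is small and $m_a$ is close to $1$.

## 5 Applications

### 5.1 Application 1: Correcting the Product Rule

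The table evaluates (4) at $\alpha=0.3$, with the same format on both tensors. The quantizers are the MSE-optimal symmetric uniform ones [13]. The entries are values of the formula, not experimental measurements.

| Format | GMSE | $\rho_w=\rho_a$ | $\rho_w\rho_a$ | $\rho_{wa}$ | Ratio |
|---|---|---|---|---|---|
| 4 bits | 0.0115 | 0.911 | 0.830 | 0.833 | 1.004 |
| 3 bits | 0.0374 | 0.746 | 0.557 | 0.576 | 1.03 |
| 2 bits | 0.119 | 0.427 | 0.182 | 0.233 | 1.28 |
| 1 bit | 0.363 | 0.120 | 0.0144 | 0.0466 | 3.25 |
| 50% sparse | 0.0713 | 0.585 | 0.342 | 0.380 | 1.11 |
| 90% sparse | 0.561 | 0.0536 | 0.00287 | 0.0164 | 5.7 |

The correction has a simple form in terms of the relative excess loss $\xi=\rho^{-\alpha}-1$. The product rule predicts $\xi_{wa}=\xi_w+\xi_a+\xi_w\xi_a$. When $m\le(1-\alpha)/2$, equations (3) and (4) instead give

$$
\xi_{wa}=\xi_w+\xi_a-\frac{(1-\alpha)^2}{4\alpha}\,\xi_w\xi_a .
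$$

The two rules agree to first order, and their interaction terms have opposite signs.

### 5.2 Application 2: Two Compressions of One Tensor

A composition of odd maps is odd, so Theorem 2 also covers sparse-and-quantized weights. Pruning half the entries and keeping the signs of the rest has GMSE $0.192$. At $\alpha=0.3$ its capacity is $0.277$, while the product rule predicts $0.070$.

This capacity even exceeds the one-bit value $0.120$, since pruning adds a zero level to the grid. For such formats, $\Psi_\alpha$ should be evaluated at the GMSE of the composed map.

## 6 Related Work

Kumar et al. [2] proposed factorization across weight and activation precision. Frantar et al. [3] fitted an efficiency factor for each format. Panferov et al. [1] related that factor to GMSE and extended factorization to sparsity. These findings are empirical.

Zhang et al. [4] and Wang and Mahoney [5] derive precision scaling laws for SGD on random features with unbiased stochastic quantization. Our features are learned, and our formats are deterministic and may be biased.

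The closest mathematical work is by Shevchenko, Kögler, Hassani and Mondelli [6]. They study autoencoders with an odd activation and a linear decoder. Using Hermite expansions, they obtain a water-filling lower bound and attain it in a proportional high-dimensional limit. The case of Theorem 1 with one uncompressed tensor is essentially their bound, and we follow their method. Lemma 1 is a nuclear-norm form of the sharpened Schur product inequalities of Vybíral and Khare [7]. What we add is the bound with both factors compressed, its attainment on power-law spectra for every $\alpha<1$, and the resulting law for composing capacities.

Under additive-noise models, the squared nuclear norm appears as the optimal noise gain in the filter designs of Mullis and Roberts [8]. It also underlies the weight–activation transforms of WUSH [9], which equalize channels with a Hadamard matrix.

Ordentlich and Polyanskiy [10] find the optimal distortion for multiplying isotropic Gaussian matrices under a rate constraint. Above a critical rate, their answer has the product form (3). Harbuzova et al. [11] treat weight-only vector quantization under anisotropic metrics.

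## 7 Discussion and Limitations

In this model, GMSE determines the optimal capacity, and the product rule is a first-order approximation to the exact composition law. For $0<\alpha<1$ and two lossy formats, the rule underestimates the joint capacity, by a factor that can approach $\kappa_\alpha$.

The results concern one Gaussian linear layer and the parameter term of (1). They are not theorems about Transformers, finite data or a particular optimizer. Assumptions 2–3 exclude block formats such as 2:4 sparsity, as well as grids or densities that vary across channels. For freely trained weights, Theorem 4 proves that factorization fails but does not give the exact capacity.

## References

[1] A. Panferov, A. Volkova, I.-V. Modoranu, V. Egiazarian, M. Safaryan, D. Alistarh. Unified scaling laws for compressed representations. arXiv:2506.01863, 2025.

[2] T. Kumar et al. Scaling laws for precision. arXiv:2411.04330, 2024.

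[3] E. Frantar et al. Compression scaling laws: Unifying sparsity and quantization. arXiv:2502.16440, 2025.

[4] D. Zhang, X. Tang, Y. Liang, D. Zou. Scaling laws for precision in high-dimensional linear regression. arXiv:2602.19241, 2026.

[5] Z. Wang, M. W. Mahoney. Where, when, and how many bits? Scaling laws for SGD with stochastic rounding. arXiv:2610.41074, 2026.

[6] A. Shevchenko, K. Kögler, H. Hassani, M. Mondelli. Fundamental limits of two-layer autoencoders, and achieving them with gradient methods. ICML, 2023.

[7] J. Vybíral. A variant of Schur's product theorem and its applications. *Adv. Math.*, 2020. A. Khare. Sharp nonzero lower bounds for the Schur product theorem. *Proc. AMS*, 2021.

[8] C. T. Mullis, R. A. Roberts. Synthesis of minimum roundoff noise fixed point digital filters. *IEEE Trans. Circuits Syst.*, 1976.

[9] J. Chen et al. WUSH: Near-optimal adaptive transforms for LLM quantization. arXiv, 2025.

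[10] O. Ordentlich, Y. Polyanskiy. Optimal quantization for matrix multiplication. arXiv:2410.13780, 2024.

[11] A. Harbuzova, O. Ordentlich, Y. Polyanskiy. Price of metric universality in vector quantization is at most 0.11 bit. arXiv:2602.05790, 2026.

[12] T. Cover, J. Thomas. *Elements of Information Theory*, 2nd ed., Wiley, 2006, Section 10.3.3.

[13] J. Max. Quantizing for minimum distortion. *IRE Trans. Inf. Theory*, 1960.

## Appendix Roadmap

Appendices A–D prove Theorems 1–4 in order. Supporting lemmas follow the proofs that use them.

## A The Lower Bound

**Proof of Theorem 1.** Let $h_k$ be the orthonormal Hermite polynomials. Expand

$$
R_w=\sum_{k\text{ odd}}c_kh_k,\qquad R_a=\sum_{l\text{ odd}}d_lh_l .
$$

Absorbing constants into the gains, we assume $c_1=d_1=1$ throughout the appendix. Then $\sum c_k^2=1/(1-m_w)$ and $\sum d_l^2=1/(1-m_a)$, so

$$
\sum_{(k,l)\ne(1,1)}c_k^2d_l^2=\frac1{1-m}-1=\eta .\tag{8}
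$$

For unit vectors $a,a'$, we have

$$
\mathbb E\,h_k(\langle a,w\rangle)\,h_{k'}(\langle a',w\rangle)=\mathbf 1_{k=k'}\langle a,a'\rangle^k .
$$

Hence the components of $\hat y$ with different degrees $(k,l)$ are orthogonal. The target has degree $(1,1)$. Put $S=\operatorname{diag}(s_k)$ and $T=\sum_i\gamma_ia_ib_i^\top$. Then

$$
\mathbb E(y-\hat y)^2=\|S-T\|_F^2+\sum_{(k,l)\ne(1,1)}c_k^2d_l^2\,E_{kl},\tag{9}
$$

where

$$
E_{kl}=\sum_{i,j}\gamma_i\gamma_j\langle a_i,a_j\rangle^k\langle b_i,b_j\rangle^l .
$$

By Lemma 1 and (8), the sum in (9) is at least $\eta\|T\|_*^2/N$.

The operator $T$ has rank at most $N$. Let $t_1\ge t_2\ge\cdots$ be its singular values. Mirsky's inequality states that $\|S-T\|_F^2\ge\sum_k(s_k-t_k)^2$. Together these give the lower bound.

If $s_1=\dots=s_N$, the minimizer in $B_N$ is $t_k=(1-m)s_1$, which gives the stated value. The student with $a_i=b_i=e_i$ and $\gamma_i=(1-m)s_1$ attains it by (9). ∎

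**Lemma 1.** *For all odd $k,l$, we have $E_{kl}\ge\|T\|_*^2/N$.*

**Proof.** Define the unit vectors $z_i=a_i^{\otimes(k-1)/2}\otimes b_i^{\otimes(l-1)/2}$ and the operator

$$
X=\sum_{i=1}^N\gamma_i\,(a_i\otimes z_i)(b_i\otimes z_i)^\top .
$$

It has rank at most $N$, and

$$
\|X\|_F^2=\sum_{i,j}\gamma_i\gamma_j\langle a_i,a_j\rangle\langle b_i,b_j\rangle\langle z_i,z_j\rangle^2=E_{kl}.
$$

Take a singular value decomposition $T=\sum_jt_ju_jv_j^\top$, and set $O=\sum_ju_jv_j^\top$. Since $O\otimes I$ has operator norm at most $1$,

$$
\|T\|_*=\sum_i\gamma_i\langle a_i,Ob_i\rangle=\operatorname{tr}\big(X^\top(O\otimes I)\big)\le\|X\|_*\le\sqrt N\,\|X\|_F .\qquad∎
$$

## B The Scaling Law

For a finitely supported sequence $t$, write $y_t=\sum_kt_kw_kx_k$.

**Proof of Theorem 2.** If $m=0$, both formats are linear and part 1 is the dense law. We therefore assume $\eta>0$. Put $\sigma=(1+\alpha)/2$, so that $s_k=k^{-\sigma}$.

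**Evaluating the lower bound for $\alpha<1$.** The objective defining $B_N$ is strictly convex. Its optimality conditions are

$$
t_k=(s_k-\tau)_+,\qquad \tau=\frac\eta N\|t\|_1 .\tag{10}
$$

Consequently,

$$
B_N=\sum_{k\le N}\min(s_k,\tau)^2+\sum_{k>N}s_k^2+\frac{N\tau^2}{\eta}.
$$

Write $\tau=N^{-\sigma}u_N$. By (10), $u_N$ is the zero of the strictly increasing function

$$
u\longmapsto u-\frac\eta N\sum_{k\le N}\big((k/N)^{-\sigma}-u\big)_+ .
$$

Since $\sigma<1$, the Riemann sums converge. Thus $u_N\to u$, where $u>0$ is the unique solution of

$$
u=\eta\int_0^1(v^{-\sigma}-u)_+\,dv .
$$

It follows that

$$
N^\alpha B_N\longrightarrow\int_0^1\min(v^{-\sigma},u)^2\,dv+\frac1\alpha+\frac{u^2}\eta .\tag{11}
$$

If $m\le(1-\alpha)/2$, the solution is $u=2m/(1-\alpha)\le1$. The limit in (11) equals

$$
\frac1\alpha+\frac{u^2}m=\frac1\alpha+\frac{4m}{(1-\alpha)^2}.
$$

If $m\ge(1-\alpha)/2$, the solution is $u=v_*^{-\sigma}$ with $v_*=\frac{1-\alpha}{\eta(1+\alpha)}\le1$. The limit equals

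$$
v_*^{-\alpha}\Big(1+\frac1\alpha+\frac{1+\alpha}{1-\alpha}\Big)=v_*^{-\alpha}\,\frac{1+\alpha}{\alpha(1-\alpha)} .
$$

In both cases the limit is $\alpha^{-1}\Psi_\alpha(m)^{-\alpha}$.

**Attaining the bound for $\alpha<1$.** Paley's construction gives a Hadamard matrix of order $q+1$ for each prime $q\equiv3\pmod4$. Put $n'=\lceil N/\log N\rceil$. By the prime number theorem for arithmetic progressions, there is such an order $n\le N-n'$ with $n/N\to1$.

Let $t$ be the minimizer in $B_n$. Split it as $t=t'+t''$, where $t'$ keeps the first $\lfloor\sqrt N\rfloor$ coordinates. Since $0\le t_k\le s_k$,

$$
\|t'\|_1=O(N^{(1-\alpha)/4}),\qquad\|t''\|_2^2=O(N^{-\alpha/2}).
$$

Equation (10), applied at width $n$, gives $\|t\|_1=n\tau/\eta=\Theta(N^{(1-\alpha)/2})$. Hence also $\|t''\|_1=\Theta(N^{(1-\alpha)/2})$.

Apply Lemma 2 to $t''$. It yields a student $\hat y''$ of width $n$ with

$$
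\mathbb E\,(y-y_{t'}-\hat y'')^2\le\mathbb E(y-y_t)^2+\frac\eta n\|t''\|_1^2+9\eta\frac{\|t''\|_2^4}{\|t''\|_1^2}\le B_n+O(N^{-1}).
$$

Apply Lemma 3 to $t'$, with width $n'$ and $\delta=(1-\alpha)/8$. It yields a student $\hat y'$ with

$$
\|y_{t'}-\hat y'\|_{L^2}=O\big(N^{3(1-\alpha)/8-1/2}\sqrt{\log N}\big)=o(N^{-\alpha/2}).
$$

The sum $\hat y'+\hat y''$ has width at most $N$. By the triangle inequality, its loss is at most $B_n+o(N^{-\alpha})=(1+o(1))B_N$. With Theorem 1, this proves part 1.

**The case $\alpha\ge1$.** For any $t\in\mathbb R_+^N$, Cauchy–Schwarz gives

$$
\Big(\sum_{k\le N}s_k\Big)^2\le\Big(N+\frac N\eta\Big)\Big(\sum_{k\le N}(s_k-t_k)^2+\frac\eta N\|t\|_1^2\Big).
$$

Therefore $B_N\ge\frac mN\big(\sum_{k\le N}s_k\big)^2$. This is at least $m/N$, and at least $m(\log N)^2/N$ when $\alpha=1$. In either case $N^\alpha B_N\to\infty$.

For the upper bound, apply Lemma 3 to $t=(s_1,\dots,s_N)$ with width $N$. Here $\|t\|_1\le1+\log N$, and the omitted modes contribute $O(N^{-\alpha})$ to the loss. The loss is thus $O(N^{2\delta-1}\log^2N)$ for every $\delta>0$. ∎

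**Lemma 2 (Spreading modes over channels).** *Suppose a Hadamard matrix of order $n\ge8$ exists, and let $0\neq t\in\mathbb R_+^n$. Some student of width $n$ equals $y_t+\zeta$, where $\zeta$ is orthogonal to all bilinear forms in $(w,x)$ and*

$$
\mathbb E\,\zeta^2\le\eta\Big(\frac{\|t\|_1^2}n+9\,\frac{\|t\|_2^4}{\|t\|_1^2}\Big).
$$

**Proof.** Let $p=t/\|t\|_1$. Let $M\in\{\pm1\}^{n\times n}$ be a Hadamard matrix with its columns permuted uniformly at random. Set

$$
a_i=b_i=\sum_{j\le n}M_{ij}\sqrt{p_j}\,e_j,\qquad\gamma_i=\frac{\|t\|_1}n .
$$

These vectors have unit norm. Orthogonality of the columns gives $T=\operatorname{diag}(t)$, so the bilinear part of the student is $y_t$.

For odd $(k,l)\ne(1,1)$, the sum $k+l$ is even and at least $4$. Hence

$$
E_{kl}\le\frac{\|t\|_1^2}{n^2}\Big(n+\sum_{i\ne i'}\langle a_i,a_{i'}\rangle^4\Big).\tag{12}
$$

For $i\ne i'$, we have $\langle a_i,a_{i'}\rangle=\sum_jp_j\epsilon_j$, where $\epsilon$ is uniform among sign vectors with sum zero. Multiplying $\sum_j\epsilon_j=0$ by $\epsilon_1$ and by $\epsilon_1\epsilon_2\epsilon_3$ shows that

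$$
\mathbb E\,\epsilon_1\epsilon_2=-\frac1{n-1},\qquad\mathbb E\,\epsilon_1\epsilon_2\epsilon_3\epsilon_4=\frac3{(n-1)(n-3)} .
$$

Expand $\mathbb E(\sum_jp_j\epsilon_j)^4$ into three kinds of terms.

- Terms whose indices pair up contribute at most $3\|p\|_2^4$.
- Terms with exactly two indices of odd multiplicity are nonpositive.
- Terms with four distinct indices contribute at most $\frac3{(n-1)(n-3)}$. This is at most $6\|p\|_2^4$, because $\|p\|_2^2\ge1/n$ and $n\ge8$.

Some permutation therefore has $\sum_{i\ne i'}\langle a_i,a_{i'}\rangle^4\le9n^2\|p\|_2^4$. Since $\mathbb E\zeta^2=\sum_{(k,l)\ne(1,1)}c_k^2d_l^2E_{kl}$, the claim follows from (8) and (12). ∎

**Lemma 3 (Cancelling the nonlinear terms).** *For each $\delta>0$ there is a constant $C$, depending only on $\delta$ and the two formats, with the following property. For all $N\ge2$, $n\ge1$ and finitely supported $t\ge0$, some student $\hat y$ of width $n$ satisfies*

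$$
\|y_t-\hat y\|_{L^2}\le C\|t\|_1\big(N^{-1}+N^\delta n^{-1/2}\big).
$$

**Proof.** We combine Richardson extrapolation with Maurey's sampling argument. Fix an integer $J\ge2/\delta$ and put $\varepsilon=N^{-\delta/2}$, so that $\varepsilon^J\le1/N$. By invertibility of the Vandermonde matrix, there are $\lambda_1,\dots,\lambda_J$ with

$$
\sum_j\lambda_j(j/J)^\ell=\mathbf 1_{\ell=1}\qquad(1\le\ell\le J).
$$

Let $\Lambda=\sum_j|\lambda_j|$. For $0<r<1$, define

$$
P_r(z)=\mathbb E_g\,R_w\big(rz+\sqrt{1-r^2}\,g\big)=\sum_\ell c_\ell r^\ell h_\ell(z).
$$

Consider $\Phi=\varepsilon^{-1}\sum_j\lambda_jP_{\varepsilon j/J}$. Its Hermite coefficient is $1$ in degree $1$ and $0$ in degrees $2,\dots,J$. In each degree $\ell>J$, the coefficient is at most $\Lambda\varepsilon^J|c_\ell|$ in absolute value. Thus $\|\Phi(w_k)-w_k\|_{L^2}=O(1/N)$.

Given $w_k$, the variables $R_w(rw_k+\sqrt{1-r^2}\,w_j)$ for $j>k$ are independent and identically distributed, with mean $P_r(w_k)$. Their averages converge to $P_r(w_k)$ in $L^2$. Hence there is a finite linear combination $f_k(w)$ of functions $R_w(\langle a,w\rangle)$, with $\|a\|=1$, such that:

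- the absolute values of its coefficients sum to at most $\Lambda/\varepsilon$;
- $\|f_k(w)-w_k\|_{L^2}=O(1/N)$, uniformly in $k$.

Construct $f_k'(x)$ from $R_a$ in the same way, and set $Y=\sum_kt_kf_k(w)f_k'(x)$. Independence of $w$ and $x$ gives $\|Y-y_t\|_{L^2}=O(\|t\|_1/N)$.

The function $Y$ is a finite linear combination of channels $R_w(\langle a,w\rangle)R_a(\langle b,x\rangle)$, each of squared norm $1+\eta$. The absolute values of its coefficients sum to some $V\le\Lambda^2N^\delta\|t\|_1$.

Sample $n$ channels independently, with probabilities proportional to these absolute values. Give each the gain $\pm V/n$, matching the sign of its coefficient. The resulting student has mean $Y$, and its expected squared distance from $Y$ is at most $(1+\eta)V^2/n$. Some realization does at least this well, and the triangle inequality completes the proof. ∎

## C Bounds on Factorization

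**Proof of Theorem 3.** Define $F(v)=-\log\Psi_\alpha(1-e^{-v})$ for $v\ge0$. Put $v_w=-\log(1-m_w)$ and $v_a=-\log(1-m_a)$. By (3),

$$
\Delta:=\log\frac{\rho_{wa}}{\rho_w\rho_a}=F(v_w)+F(v_a)-F(v_w+v_a).
$$

Write $c=4\alpha/(1-\alpha)^2$ and $\mu=1-e^{-v}$. Differentiating (4) gives

$$
F'(v)=\frac{c(1-\mu)}{\alpha(1+c\mu)}\quad\text{if }\mu\le\tfrac{1-\alpha}2,\qquad
F'(v)=\frac1\mu\quad\text{if }\mu\ge\tfrac{1-\alpha}2 .
$$

Both expressions are strictly decreasing, and both equal $2/(1-\alpha)$ at the junction. So $F$ is strictly concave with $F(0)=0$, which implies $\Delta>0$.

Moreover, $F'>1$ everywhere. The function $G(v)=F(v)-v$ is therefore strictly increasing. On the second branch it equals $\log\kappa_\alpha+\log\mu$, so it tends to $\log\kappa_\alpha$. Hence

$$
\Delta=G(v_w)+G(v_a)-G(v_w+v_a)<G(v_w)<\log\kappa_\alpha .
$$

On the diagonal $v_w=v_a=v$, the function $\Delta=2G(v)-G(2v)$ is continuous. It tends to $0$ as $v\to0$ and to $\log\kappa_\alpha$ as $v\to\infty$. Pruning realizes every $v>0$, so it attains every intermediate value.

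Finally, $F$ is smooth near $0$, and

$$
-F''(0)=\frac{c(1+c)}\alpha=\frac{4(1+\alpha)^2}{(1-\alpha)^4}.
$$

For small errors, $\Delta=-\int_0^{v_w}\!\int_0^{v_a}F''(v+v')\,dv'\,dv$. Since $v_w\sim m_w$ and $v_a\sim m_a$, the expansion follows. ∎

## D Freely Trained Weights

**Proof of Theorem 4.** We treat the three capacities in turn.

**Activations only.** Fix $b_1,\dots,b_N$ and allow arbitrary real weights. For each $w$, the best weights solve a least-squares problem in $x$. Its Gram matrix does not depend on $w$, and its right-hand side is linear in $w$. The minimum-norm solution is thus linear in $w$, so it has the form (5) with $R_w$ the identity. Theorem 2 gives $\rho_a=\Psi_\alpha(m_a)$.

**Weights only.** If $R_a$ is the identity, then $\hat y=\langle\hat v,x\rangle$ with $\hat v=\sum_i\gamma_iu_i(w)b_i$. The loss is $\mathbb E\|Sw-\hat v\|^2$, and $\hat v$ has entropy at most $NH$.

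The reverse water-filling bound for independent Gaussians [12] states that any such reconstruction satisfies

$$
\mathbb E\|Sw-\hat v\|^2\ge\sum_k\min(\lambda,s_k^2),\qquad\text{where}\quad\sum_k\tfrac12\big(\log(s_k^2/\lambda)\big)_+=NH .
$$

The infinite-dimensional version follows by applying it to arbitrarily many leading coordinates.

Write $\lambda=K^{-1-\alpha}$. Stirling's formula gives $K\sim2NH/(1+\alpha)$, and the distortion bound is asymptotic to $(1+1/\alpha)K^{-\alpha}$. Substituting into (6),

$$
\overline\rho_w\le\frac{2H}{(1+\alpha)^{1+1/\alpha}} .
$$

**Both tensors.** The students (7) include the students (5), so $\underline\rho_{wa}\ge\Psi_\alpha(m)$. Since $m\ge m_a\ge(1-\alpha)/2$, both $m$ and $m_a$ lie on the second branch of (4). Therefore

$$
\frac{\underline\rho_{wa}}{\rho_a}\ge\frac{1-m}{m}\cdot\frac{m_a}{1-m_a}=\frac{(1-m_w)\,m_a}{m}\ge(1-m_w)\,m_a .
$$

Dividing by the bound on $\overline\rho_w$ proves the theorem. ∎
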